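# How Sample-Efficient Can Prompt Experts Be? The Optimal Minimax Exponent in the VAPT Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Adaptive Prompt Tuning (VAPT) computes each prompt from the input with a small two-layer network. In a regression model for one attention head, Le et al. (2026a) give rates $n^{-1/2}$ and $n^{-1/4}$, up to logarithms, for estimating fixed true prompts, and describe them as optimal. We determine the best exponent attainable *uniformly* over the true prompts when the activation may be chosen freely.

We take their model with at most $k$ prompts and $r$ hidden units. We assume bounded inputs with a bounded density, a nondegenerate shared output layer, and hidden units that range independently over disjoint compact convex sets. For $\gamma\ge1$ let

$$\omega_\gamma(k,r)=\max\Big\{\sum_{a=1}^r\min(\alpha_a,\gamma):\ \alpha\in\mathbb Z_{\ge0}^r,\ \prod_{a=1}^r(\alpha_a+1)\le 2k\Big\}.$$

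For **every** activation of Hölder smoothness $\gamma$, no estimator beats $n^{-1/(2\omega_\gamma)}$. After an arbitrarily small random perturbation of any such activation, least squares almost surely attains this exponent. The optimal exponent is thus at most logarithmic in $k$, whereas infinitely smooth activations force an exponent of at least $4k-2$. Under further assumptions, including a known output layer, an explicit ReLU design has exponent exactly $\max\{2i+3j:2^i3^j\le2k,\ i+j\le r\}$.

## 1 Introduction

Visual Prompt Tuning (Jia et al., 2022) adapts a frozen transformer by adding learned tokens. An attention head can be read as a mixture of experts (MoE), in which these tokens act as additional experts (Le et al., 2024). VAPT (Le et al., 2026a) makes the additional experts depend on the input. Its statistical justification is a bound of order $(\log n/n)^{1/2}$ on a Voronoi loss, which gives the rate $(\log n/n)^{1/4}$ or better for each prompt.

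That bound concerns one fixed ground truth. It does not say how many samples suffice for all ground truths, including those with similar prompts. For smooth finite mixtures the difference is large: the uniform rate with $k$ components is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018). Adaptive prompts, however, come with a design choice that static prompts lack, namely the activation of the prompt generator.

> **(Q)** *How far can the choice of activation improve the worst-case sample efficiency of adaptive prompt experts?*

We answer (Q) at the level of exponents, in the regression model of Le et al. (2026a) under assumptions (S.1)–(S.3) of Section 5. The answer comes from a feature of VAPT: all prompts share their output layer, so the exponential in the softmax factorizes over hidden units.

**Contributions.** **1.** We prove the lower bound $n^{-1/(2\omega_\gamma)}$ for every $\gamma$-smooth activation. For $k\ge4$ and $r\ge3$, no Lipschitz activation makes the $n^{-1/4}$ guarantee uniform. **2.** We construct activations for which least squares attains $n^{-1/(2\omega_\gamma)+o(1)}$, with both layers unknown and no separation between prompts. **3.** We determine the minimax rate of an anchored ReLU generator up to a logarithm, when the output layer is known and the frozen head meets explicit conditions. **4.** Both upper bounds follow from a sharp stability inequality for sparse measures under mixed smoothness, valid for arbitrarily clustered atoms.

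**Notation.** We write $[r]=\{1,\dots,r\}$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbols $\lesssim$, $O(\cdot)$ and $c>0$ involve constants that may depend on the model and the activation, but not on $n$ or the unknown parameters.

For $\gamma\ge1$ put $q=\lceil\gamma\rceil-1$. The space $\mathcal H^\gamma$ consists of functions on $\mathbb R$ with bounded derivatives of orders $0,\dots,q$, the last being Hölder of order $\gamma-q$. An activation is *$\gamma$-smooth* if it agrees with a member of $\mathcal H^\gamma$ on a compact interval containing all pre-activations, and we identify it with that member. Thus 1-smooth means Lipschitz.

## 2 Background

We recall the prompts and the MoE that they define. Appendix C discusses further related work.

### 2.1 Visual Adaptive Prompt Tuning

In the model of Le et al. (2026a, Section 5), the $j$-th prompt is $P_j(x)=V\sigma(W_jx)$. The matrix $W_j\in\mathbb R^{r\times d}$ belongs to that prompt, and $V\in\mathbb R^{d\times r}$ is shared. These are their $W_{1j}$ and $W_2$. The activation $\sigma$ acts coordinatewise. Known matrices $B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{d'\times d}$ give the prompt the score $(BP_j(x))^\top x+b_j$ and the value $CP_j(x)$.

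### 2.2 Mixture of Experts

Let $f_0(x)$ be the output of the frozen head without prompts, and let $D_0(x)=\sum_{j=1}^N\exp(x^\top A_j^0x+a_j^0)$ be its softmax normalizer. Both are known. Collect the unknown parameters as $G=(\Gamma,V)$, where $\Gamma=\sum_je^{b_j}\delta_{W_j}$, and put $z(x)=(BV)^\top x\in\mathbb R^r$. The prompted head computes

$$f_G=\frac{D_0f_0+CV N_G}{D_0+D_G},\tag{1}$$

where

$$D_G(x)=\int e^{z(x)^\top\sigma(Wx)}\,d\Gamma(W),\qquad N_G(x)=\int\sigma(Wx)\,e^{z(x)^\top\sigma(Wx)}\,d\Gamma(W).$$

## 3 Motivation

**The Gate Factorizes over Hidden Units.** If $W$ has rows $w_1,\dots,w_r$, then

$$e^{z^\top\sigma(Wx)}=\prod_{a=1}^re^{z_a\sigma(w_a^\top x)}.\tag{2}$$

Each coordinate of the integrand of $N_G$ is a similar product. Cancellations in different hidden units therefore multiply.

**The Cost of a Cancellation.** A finite difference of order $\alpha_a$ and step $\delta$ in unit $a$ has size $O(\delta^{\min(\alpha_a,\gamma)})$ and uses $\alpha_a+1$ nodes. A product of such differences uses $\prod_a(\alpha_a+1)$ atoms, and two competing models have at most $2k$ atoms between them. This suggests the exponent $\omega_\gamma$. The main work is to show that no other configuration cancels better, including configurations with nested clusters at many scales.

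## 4 Two Designs for the Prompt Generator

### 4.1 Roughened Activations

Fix a Daubechies scaling function $\varphi$ of sufficiently high order (Daubechies, 1992). It has compact support and $\lceil\gamma\rceil$ continuous derivatives. Its integer translates are orthonormal and reproduce polynomials of degree at most $\lceil\gamma\rceil$, and it is a finite combination of the functions $\varphi(2u-i)$.

Write $\varphi_{j,i}(u)=\varphi(2^ju-i)$. Given a $\gamma$-smooth activation $\sigma_0$ and an amplitude $\beta>0$, set

$$\sigma=\sigma_0+\beta\sum_{j\ge0}\sum_{i\in\mathbb Z}\frac{2^{-j\gamma}}{(j+1)^2}\,\xi_{j,i}\,\varphi_{j,i},\tag{3}$$

with the $\xi_{j,i}$ independent and uniform on $[-1,1]$. Level $j$ has $\mathcal H^\gamma$ norm $O(\beta/(j+1)^2)$, so $\|\sigma-\sigma_0\|_{\mathcal H^\gamma}=O(\beta)$. The activation is drawn once, is known to the estimator, and does not depend on $n$.

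### 4.2 Anchored ReLU

For $d>r$, split $x=(t,y)\in\mathbb R^r\times\mathbb R^{d-r}$. The anchored generator uses $\sigma(u)=\max(u,0)$ and $W_j=[I_r,\bar W_j]$, so that $P_j(x)=V\sigma(t+\bar W_jy)$. Each row of $\bar W_j$ ranges over the $\ell_1$ ball of radius $1/4$. The fixed input $t$ prevents a unit from being rescaled without moving its kink.

## 5 Statistical Limits of VAPT

**Problem Setup.** We observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\nu^2I_{d'})$ is independent of $X_i$ and $\nu>0$. The class $\mathcal G_k$ contains all $G$ with between $1$ and $k$ prompts and parameters as follows.

* **(S.1)** The law $\mu$ has bounded support and a bounded density, and $f_0$ is bounded on its support.
* **(S.2)** Each $b_j$ ranges over an interval $[b_-,b_+]$ of length at least $\log(2k)$. Row $a$ of each $W_j$ ranges over a compact convex set $\Omega_a\subset\mathbb R^d\setminus\{0\}$ with more than one point. The sets $\Omega_a$ are pairwise disjoint.
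* **(S.3)** The matrix $V$ ranges over a nonempty compact set on which no column of $BV$ or $CV$ vanishes.

Disjointness removes the permutation symmetry of the hidden units. Different prompts may be arbitrarily close.

**Least-Squares Estimator.** Let $\widehat G_n$ be a measurable minimizer of $\sum_i\|Y_i-f_G(X_i)\|^2$ over $\mathcal G_k$.

**Loss.** Let $\|\lambda\|_{BL}$ be the supremum of $\int g\,d\lambda$ over 1-Lipschitz functions with $|g|\le1$. We use

$$\mathcal D(G,G')=\|\Gamma-\Gamma'\|_{BL}+\|B(V-V')\|+\|C(V-V')\|.$$

Since the weights are bounded below, each prompt of either model has key $BP_j$ and value $CP_j$ uniformly within $O(\mathcal D)$ of those of a prompt of the other.

**Theorem 1.** *Assume (S.1)–(S.3), let $\gamma\ge1$, and put $\omega=\omega_\gamma(k,r)$. For every $\gamma$-smooth activation there is $c>0$ such that, for all $n$ and all estimators $\widetilde G$,*

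$$\sup_{G_*\in\mathcal G_k}\mathbb P_{G_*}\big(\mathcal D(\widetilde G,G_*)\ge c\,n^{-1/(2\omega)}\big)\ge\tfrac14.$$

*The same bound holds for $\operatorname{dist}(\widetilde W,\operatorname{supp}\Gamma_*)$, for every matrix-valued estimator $\widetilde W$. Both bounds hold even if $V$ is known.*

**Theorem 2.** *Assume (S.1)–(S.3), let $\gamma\ge1$, and put $\omega=\omega_\gamma(k,r)$. Fix any $\gamma$-smooth $\sigma_0$ and any $\beta>0$. Almost surely, the activation (3) satisfies, for every $\eta>0$,*

$$\|f_G-f_{G'}\|_{L_2(\mu)}\gtrsim\mathcal D(G,G')^{\omega+\eta}\qquad\text{for all }G,G'\in\mathcal G_k,\tag{4}$$

*and, for $n\ge2$,*

$$\sup_{G_*\in\mathcal G_k}\mathbb E_{G_*}\mathcal D(\widehat G_n,G_*)\lesssim(\log n/n)^{1/(2\omega+2\eta)}.$$

The proofs are in Appendix A.

**Implications for Prompt Estimation.** With the best $\gamma$-smooth activation, worst-case accuracy $\epsilon$ takes $\epsilon^{-2\omega_\gamma+o(1)}$ samples. The definition gives

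$$\omega_1=\min\{r,\lfloor\log_2(2k)\rfloor\},\qquad\omega_1\le\omega_\gamma\le\gamma\,\omega_1,\qquad\omega_\gamma=2k-1\ \text{ for }\gamma\ge2k-1.$$

The table lists $2\omega_\gamma$ for $r\ge8$.

| Smoothness | $k=4$ | $k=10$ | $k=50$ | $k=200$ |
|---|---|---|---|---|
| $\gamma=1$ | 6 | 8 | 12 | 16 |
| $\gamma=3/2$ | 6 | 8 | 13 | 17 |
| $\gamma=3$ | 8 | 12 | 18 | 24 |
| $\gamma\ge2k-1$ | 14 | 38 | 198 | 798 |

The last row is a lower bound for GELU, tanh and the identity.

The Voronoi loss of Le et al. (2026a) is at least a constant times $\operatorname{dist}(\widetilde W,\operatorname{supp}\Gamma_*)^2$ for each fitted atom $\widetilde W$. For $k\ge4$ and $r\ge3$, Theorem 1 therefore makes its worst-case size at least of order $n^{-1/3}$, for every Lipschitz activation. This does not contradict a $(\log n/n)^{1/2}$ bound at a fixed $G_*$. It shows that no such activation can make that bound uniform.

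**ReLU Setting.** The implementation of VAPT uses ReLU, whose exponent depends on whether the units are anchored. The following result is proved in Appendix B.

**Theorem 3.** *Assume (S.1)–(S.3) and let $\sigma$ be ReLU.*

*(a) If $\Omega_1$ has nonempty interior, the conclusions of Theorem 1 hold with $\omega=2k-1$.*

*(b) Use the anchored generator with $V$ known. Suppose that the first $r$ rows of $BV$ vanish. Suppose also that there are a vector $v$ with $v^\top CV=0$ and a ball $\mathcal Y\subset[-1,1]^{d-r}$ such that $|v^\top f_0|$ and the density of $\mu$ are bounded away from zero on $[-1,1]^r\times\mathcal Y$. Then, for $n\ge2$,*

$$n^{-1/\kappa}\lesssim\inf_{\widetilde G}\sup_{G_*\in\mathcal G_k}\mathbb E\,\mathcal D(\widetilde G,G_*)\le\sup_{G_*\in\mathcal G_k}\mathbb E\,\mathcal D(\widehat G_n,G_*)\lesssim(\log n/n)^{1/\kappa},$$

*where $\kappa=2\omega_{3/2}(k,r)=\max\{2i+3j:\ i,j\in\mathbb Z_{\ge0},\ 2^i3^j\le2k,\ i+j\le r\}$.*

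In (b), the first condition says that $z(x)$ ignores the anchor coordinates. The second asks the frozen output to have a component outside the span of the prompt values. When $r\ge\log_2(2k)$ we have $\kappa\le2\omega_1+1$, because $2i+3j\le2\log_2(2^i3^j)$. Anchored ReLU is then within one of the best exponent of any Lipschitz activation.

## 6 Conclusion

Under (S.1)–(S.3), the best minimax exponent of a $\gamma$-smooth activation in the VAPT regression model is $2\omega_\gamma(k,r)$. Rough activations reduce its growth in the prompt length from linear to at most logarithmic, and the factorization (2) prevents any further reduction.

These results concern exponents at fixed $k$, $r$ and $d$. We make no claim about constants, optimization or empirical accuracy. As in the theory of Le et al. (2026a), the matrices $W_j$ are free parameters. The implemented token-wise projectors tie their rows together, and our lower bounds do not cover that smaller class.

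## A Proofs

### A.1 Proof of Theorem 1

**Step 1 - Two competing models.** Put $\Delta_0=\delta_0$ and, for $m\ge1$,

$$\Delta_m=\sum_{j=0}^{2m-1}(-1)^j\delta_{\cos(j\pi/m)}.$$

This measure has $m+1$ atoms, with alternating signs and weights of modulus 1 or 2. It annihilates every polynomial $p$ of degree less than $m$, since $p(\cos\vartheta)$ contains only frequencies of modulus less than $m$.

Let $\alpha$ attain $\omega$. Since $\omega\ge1$, we have $\alpha\ne0$. Choose $w_a$ and $v_a\ne0$ with $w_a+[-1,1]v_a\subset\Omega_a$. For $0<\delta\le1$, push $e^{b_-}\bigotimes_a\Delta_{\alpha_a}$ forward by the map sending $(s_1,\dots,s_r)$ to the matrix with rows $w_a+\delta s_av_a$. Call the positive and negative parts $\Gamma^\pm$, and set $G^\pm=(\Gamma^\pm,V)$ for a fixed admissible $V$.

There are $\prod_a(\alpha_a+1)\in[2,2k]$ atoms, and their signs sum to 0 or 1. Each part therefore has between 1 and $k$ atoms. The weights lie in $[e^{b_-},2ke^{b_-}]$, so $G^\pm\in\mathcal G_k$. The two supports are at distance $\gtrsim\delta$. Testing against $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\Gamma^-)\}$ gives $\mathcal D(G^+,G^-)\gtrsim\delta$.

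**Step 2 - Cancellation.** By (2), $D_{G^+}-D_{G^-}$ and each coordinate of $N_{G^+}-N_{G^-}$ have the form

$$e^{b_-}\prod_{a=1}^r\int g_a(w_a^\top x+\delta s\,v_a^\top x)\,d\Delta_{\alpha_a}(s),\qquad g_a\in\{e^{z_a\sigma},\ \sigma e^{z_a\sigma}\}.\tag{5}$$

The $g_a$ are bounded in $\mathcal H^\gamma$, uniformly in $x$. Subtracting the Taylor polynomial of degree $\min(\alpha_a,\lceil\gamma\rceil)-1$ bounds the $a$-th factor by $O(\delta^{\min(\alpha_a,\gamma)})$. In (1) the numerators are bounded and the denominators are bounded below. Hence $\|f_{G^+}-f_{G^-}\|_{L_2(\mu)}\lesssim\delta^\omega$.

**Step 3 - Testing.** The Kullback–Leibler divergence between the two sample laws is $n\|f_{G^+}-f_{G^-}\|_{L_2(\mu)}^2/(2\nu^2)$. It is at most $1/2$ when $\delta=cn^{-1/(2\omega)}$ with $c$ small. By Pinsker's inequality, every test then errs with probability at least $1/4$ under one of the models. In either loss, an estimate whose error is below half the separation identifies the model. ∎

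### A.2 A Stability Inequality for Sparse Measures

Put $s=2k$, $\ell=s+\lceil\gamma\rceil$ and $\omega=\omega_\gamma(k,r)$. A *bump of width* $h\in(0,1]$ is a function $u\mapsto\psi((u-u^0)/h)$, where $\psi$ is smooth, is supported in $[-1,1]$, and has derivatives of orders $0,\dots,\ell$ bounded by 1. For a finitely supported signed measure $\lambda$ on $\mathbb R^r$, define

$$\|\lambda\|_\gamma=\sup\ \Big(\prod_ah_a^\gamma\Big)\Big|\int\prod_a\psi_a(u_a)\,d\lambda(u)\Big|,$$

where each $\psi_a$ ranges over bumps of any width $h_a$. Distances in $\mathbb R^r$ are taken in the supremum norm.

**Proposition 1.** *Let $\lambda$ have at most $s$ atoms. If a set $K$ of atoms is at distance at least $\delta\in(0,1]$ from the others, then*

$$\|\lambda\|_\gamma\ge c(s,r,\gamma)\,\delta^\omega|\lambda(K)|.$$

Let $S_\rho\lambda$ be the image of $\lambda$ under $u\mapsto\rho u$. Fix a smooth function $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$. We use three elementary facts.

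* **(B.1)** The norm is translation invariant, and $\|S_2\lambda\|_\gamma\le2^{r\gamma}\|\lambda\|_\gamma$.
* **(B.2)** Multiplying $\lambda$ by $\prod_a\chi(u_a-u_a^0)$ increases its norm by at most a constant factor, by Leibniz's rule.
* **(B.3)** Let $h\le1$, and let $g$ be smooth and supported in an interval of length $O(h)$, with $g^{(j)}=O(h^{-j})$ for $j\le\ell$. A partition of unity writes $g$ as a *bounded combination* of bumps of width $h$, meaning $O(1)$ terms with coefficients $O(1)$.

#### A.2.1 Local Part

The first lemma is a known algebraic fact; compare Sauer (2018) and Forbes et al. (2018).

**Lemma 1.** *Let $T$ be a nonzero linear functional on $\mathbb R[y_1,\dots,y_r]$ such that the bilinear form $(p,p')\mapsto T(pp')$ has rank at most $s$. Then $T(y^\alpha)\ne0$ for some $\alpha$ with $\prod_a(\alpha_a+1)\le s$.*

*Proof.* Take the lexicographically first $\alpha$ with $T(y^\alpha)\neq0$. The matrix $\big(T(y^{\alpha'}y^{\alpha-\alpha''})\big)$, indexed by $0\le\alpha',\alpha''\le\alpha$ in lexicographic order, is triangular with nonzero diagonal. Its size is $\prod_a(\alpha_a+1)$. ∎

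**Lemma 2.** *If $\lambda$ has at most $s$ atoms, all in $[-1,1]^r$, then $\|S_\rho\lambda\|_\gamma\ge c(s,r,\gamma)\rho^\omega\|\lambda\|_\gamma$ for $0<\rho\le1$.*

*Proof.* Otherwise there are $\lambda_i$ and $\rho_i$ with $\|\lambda_i\|_\gamma=1$ and $\rho_i^{-\omega}\|S_{\rho_i}\lambda_i\|_\gamma\to0$.

**Step 1 - Rescaling.** Choose bumps $\psi_{i,a}((u_a-u^0_{i,a})/h_{i,a})$ giving a value of at least $1/2$ in the definition of $\|\lambda_i\|_\gamma$. Necessarily $|u^0_{i,a}|\le2$. Put $H_i=\prod_ah_{i,a}^\gamma$, and let $T_i$ be the image of $H_i\lambda_i$ in the coordinates $y_a=(u_a-u^0_{i,a})/h_{i,a}$.

Pass to a subsequence along which the number of atoms is constant, each $h_{i,a}$ converges, and each atom of $T_i$ converges or tends to infinity. Let $T_i'$ be the restriction of $T_i$ to the convergent atoms, and let $A=\{a:h_{i,a}\to0\}$.

Fix $R\ge1$ such that all convergent atoms stay in $[-R,R]^r$, and such that *every* atom has $|y_a|\le R$ for $a\notin A$. The latter is possible because $|y_a|\le3/h_{i,a}$. For fixed $\alpha$, fixed $R_a\ge R$, and all large $i$,

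$$T_i'(y^\alpha)=T_i\Big(\prod_a\chi(y_a/R_a)\,y_a^{\alpha_a}\Big).\tag{6}$$

By (B.3), this is bounded in $i$. Along a diagonal subsequence, all moments of $T_i'$ converge, and their limits define a functional $T$. Its bilinear form has rank at most $s$, because all minors of order $s+1$ vanish for each $T_i'$.

**Step 2 - The limit is nonzero.** For large $i$ we have $|T_i'(\prod_a\psi_{i,a}(y_a))|\ge1/2$. Replace $\psi_{i,a}$ by its interpolating polynomial at the distinct $a$-th coordinates of the atoms of $T_i'$. This leaves the value unchanged. The polynomial has degree less than $s$, and Newton's formula bounds its coefficients uniformly, since $\ell\ge s$ and the nodes lie in $[-R,R]$. Thus $T\ne0$.

**Step 3 - Low moments vanish in shrinking coordinates.** Suppose $a\in A$ and $\alpha_a<\gamma$. Use (6) with $R_a=R'$ and all other radii equal to $R$. As a function of $u_a$, the $a$-th factor is $O((R')^{\alpha_a})$ times a bump of width $2R'h_{i,a}$, which is at most 1 for large $i$. Hence $|T(y^\alpha)|\lesssim(R')^{\alpha_a-\gamma}$, with a constant independent of $R'$. Letting $R'\to\infty$ gives $T(y^\alpha)=0$.

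**Step 4 - Contradiction.** Take $\alpha$ from Lemma 1. View (6), with all radii equal to $R$, as an integral against $H_iS_{\rho_i}\lambda_i$ in the variable $v=\rho_iu$.

If $\alpha_a\ge\gamma$, the $a$-th factor is a bounded combination of bumps of width $\rho_ih_{i,a}$. If $\alpha_a<\gamma$, then $a\notin A$ by Step 3. At every atom the factor then equals

$$(\rho_ih_{i,a})^{-\alpha_a}\chi(v_a)(v_a-\rho_iu^0_{i,a})^{\alpha_a},$$

which is $\rho_i^{-\alpha_a}$ times a bounded combination of bumps of width 1. Therefore

$$|T_i'(y^\alpha)|\lesssim\rho_i^{-\sum_a\min(\alpha_a,\gamma)}\|S_{\rho_i}\lambda_i\|_\gamma\le\rho_i^{-\omega}\|S_{\rho_i}\lambda_i\|_\gamma\to0.$$

This contradicts $T(y^\alpha)\ne0$. ∎

#### A.2.2 Global Part

*Proof of Proposition 1.* Put $n_j=\|S_{2^j}\lambda\|_\gamma$. Call $j\ge0$ *free* if no distance between atoms of $\lambda$ lies in $(2^{-j-1},2^{-j+1}]$. At most $s^2$ indices are not free.

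Suppose that $p<p'$ and that $p,\dots,p'-1$ are free. Then no distance lies in $(2^{-p'},2^{-p+1}]$, so being within distance $2^{-p'}$ is an equivalence relation on atoms. Let $\lambda'$ be the restriction of $\lambda$ to one class.

After dilation by $2^p$, this class has diameter at most 1 and is at distance greater than 2 from the other atoms. Thus (B.2) gives $\|S_{2^p}\lambda'\|_\gamma\lesssim n_p$. Also, $S_{2^{p'}}\lambda'$ is supported in a translate of $[-1,1]^r$. Applying Lemma 2 with $\rho=2^{p-p'}$ and summing over classes gives

$$n_{p'}\lesssim2^{(p'-p)\omega}n_p.$$

Use this bound on each maximal run of free indices below $J$, and use (B.1) at the other indices. There are at most $2s^2+1$ such steps, so $n_J\lesssim2^{J\omega}n_0$ for every $J$.

Finally choose $J$ with $4\le2^J\delta<8$. Take a fixed smooth product partition of unity subordinate to the cubes of side 2 centred at integer points. At most $2^rs$ of its members are nonzero somewhere on $2^JK$. Their sum is 1 on $2^JK$ and 0 at the other dilated atoms. Hence $|\lambda(K)|\lesssim n_J\lesssim\delta^{-\omega}\|\lambda\|_\gamma$. ∎

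**Corollary 1.** *Let $G,G'\in\mathcal G_k$, and let $\lambda_x$ be the image of $\Gamma-\Gamma'$ under $W\mapsto Wx$. Suppose that $0<\theta\le1$ and*

$$\|(W-W')x\|_\infty\ge\theta\|W-W'\|\quad\text{for all atoms }W,W'\text{ of }\Gamma+\Gamma'.\tag{7}$$

*Then $\|\lambda_x\|_\gamma\gtrsim\theta^\omega\|\Gamma-\Gamma'\|_{BL}^\omega$.*

*Proof.* Put $\lambda=\Gamma-\Gamma'$, and assume $\lambda\ne0$. Root a minimum spanning tree on its support $K_0$. For an edge $e$ of length $|e|$, let $K_e$ be the set of vertices below it. By minimality, $K_e$ is at distance $|e|$ from the other atoms. Telescoping a test function along the tree gives

$$\|\lambda\|_{BL}\le|\lambda(K_0)|+2\sum_e\min(|e|,1)\,|\lambda(K_e)|.$$

So some set $K$, at distance at least $\delta\in(0,1]$ from the other atoms, has $\delta|\lambda(K)|\gtrsim\|\lambda\|_{BL}$. Since $|\lambda(K)|\lesssim1$ and $\omega\ge1$, it follows that $\delta^\omega|\lambda(K)|\gtrsim\|\lambda\|_{BL}^\omega$. Apply Proposition 1 to the image of $K$, whose separation is at least $\theta\delta$. ∎

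### A.3 Proof of Theorem 2

For a pair $G,G'$, write $z,z'$ for their gate vectors. Let

$$\mathcal U_a(x)=\{(Wx)_a:W\in\operatorname{supp}(\Gamma+\Gamma')\},\qquad\mathcal U(x)=\bigcup_a\mathcal U_a(x).$$

Call $x\in\operatorname{supp}\mu$ *$\theta$-regular* if (7) holds and

* $|z_a(x)|\ge\theta$ and $|z'_a(x)|\ge\theta$ for every $a$;
* $\|z(x)-z'(x)\|\ge\theta\|B(V-V')\|$;
* the sets $\mathcal U_a(x)$ are at mutual distance at least $\theta$.

Call a tuple $(x_1,\dots,x_M)$ $\theta$-regular if each entry is $\theta$-regular and the sets $\mathcal U(x_l)$ are at mutual distance at least $\theta$.

By (S.1), $\mu\{x:|w^\top x-t|\le\theta\|w\|\}\lesssim\theta$ for all $w\ne0$ and all $t$. By (S.2) and (S.3), a failure of regularity places some $x_l$, given the other entries, in one of $O(M)$ slabs of width $O(\theta)$. For the two matrix inequalities, use a row or column of largest norm. Uniformly over pairs, therefore,

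$$\mu^{\otimes M}(\text{tuples that are not }\theta\text{-regular})\lesssim M^2\theta.\tag{8}$$

A superscript $\tau$ will indicate that the activation is $\tau$. Define

$$Q_x(\tau)=\big[(D_0+D_G^\tau)(D_0+D_{G'}^\tau)(f_G^\tau-f_{G'}^\tau)\big](x).$$

This depends only on the values of $\tau$ on $\mathcal U(x)$. For uniformly bounded $\tau$, it is Lipschitz in those values, and its norm is comparable to $\|f_G^\tau(x)-f_{G'}^\tau(x)\|$.

#### A.3.1 Some Activation Separates Each Pair

**Lemma 3.** *For $p=(z,b,u,v)\in\mathbb R^2\times\mathbb R^{2d'}$, let $F(t;p)=(v+tu)/(1+e^{-zt-b})$. Fix $t_0>0$. On every compact subset of $\{z\ne0,\ u\ne0\}$,*

$$\|p-p'\|\lesssim\sup_{|t|\le t_0}\|F(t;p)-F(t;p')\|.$$

*Proof.* The function $F$ is meromorphic in $t$. Its poles are the points $(-b+(2j+1)\pi\mathrm i)/z$, $j\in\mathbb Z$. None cancels, since $v+tu\ne0$ for nonreal $t$. The poles determine $|z|$ and $b/z$. On the real line, $F$ tends to zero as $zt\to-\infty$ and is unbounded as $zt\to+\infty$, which determines the sign of $z$. Hence the restriction of $F$ to $[-t_0,t_0]$ determines $p$.

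If the derivative of $F$ in a real direction $(\dot z,\dot b,\dot u,\dot v)$ vanishes on that interval, it has no double poles. This forces $\dot zt+\dot b=0$ at a nonreal point. So $\dot z=\dot b=0$, and then $\dot u=\dot v=0$.

If the inequality failed along a sequence of pairs, injectivity would give them a common limit along a subsequence. Their normalized differences would then accumulate at a nonzero direction with vanishing derivative, which is impossible. ∎

**Lemma 4.** *If $x$ is $\theta$-regular, then $\sup_{\|\tau\|_{\mathcal H^\gamma}\le1}\|Q_x(\tau)\|\ge c(\theta)\,\mathcal D(G,G')^\omega$.*

*Proof.* Call the supremum $\epsilon$, and let constants depend on $\theta$. Choose smooth functions $\chi_a$, bounded in $\mathcal H^\gamma$, equal to 1 on $\mathcal U_a(x)$ and to 0 on the rest of $\mathcal U(x)$.

Let $\|\tau\|_{\mathcal H^\gamma}\le1/2$. Adding $t\chi_a$ to $\tau$ adds $t$ to the $a$-th hidden unit of every prompt in both models. By (1),

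$$f_G^{\tau+t\chi_a}(x)-f_0(x)=F\Big(t;\ z_a,\ \log\frac{D_G^\tau}{D_0},\ CVe_a,\ \frac{CVN_G^\tau}{D_G^\tau}-f_0\Big),$$

where the right side is evaluated at $x$ and $e_a$ is the $a$-th basis vector. The same formula holds for $G'$. The parameters lie in a fixed compact set allowed by Lemma 3, and $\|\tau+t\chi_a\|_{\mathcal H^\gamma}\le1$ for $|t|\le t_0(\theta)$. Applying the lemma for each $a$ gives

$$\|z(x)-z'(x)\|+\|C(V-V')\|+|D_G^\tau(x)-D_{G'}^\tau(x)|\lesssim\epsilon.$$

Regularity yields $\|B(V-V')\|\lesssim\epsilon$. Replacing $z'$ by $z$ in $D_{G'}^\tau$ yields

$$\Big|\int\prod_ae^{z_a\tau(u_a)}\,d\lambda_x(u)\Big|\lesssim\epsilon.\tag{9}$$

Given bumps $\psi_a$ of widths $h_a$ and signs $s_a\in\{\pm1\}$, take

$$\tau=\sum_a\frac{\chi_a}{z_a}\log\big(1+c\,s_ah_a^\gamma\psi_a\big).$$

The functions $h_a^\gamma\psi_a$ are uniformly bounded in $\mathcal H^\gamma$, and multiplication is bounded on that space. The power series of the logarithm therefore gives $\|\tau\|_{\mathcal H^\gamma}\le1/2$ for a small $c=c(\theta)$.

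On the support of $\lambda_x$, the integrand in (9) is now $\prod_a(1+cs_ah_a^\gamma\psi_a(u_a))$. Multiplying by $\prod_as_a$ and averaging over signs leaves $c^r\prod_ah_a^\gamma\psi_a(u_a)$. Hence $\|\lambda_x\|_\gamma\lesssim\epsilon$, and Corollary 1 gives $\|\Gamma-\Gamma'\|_{BL}^\omega\lesssim\epsilon$. Since $\mathcal D$ is bounded and $\omega\ge1$, we conclude that $\mathcal D^\omega\lesssim\epsilon$. ∎

#### A.3.2 Almost Every Activation Separates All Pairs

We use the Turán–Nazarov inequality (Nazarov, 1993). If $p(t)=\sum_{j=0}^mc_je^{\zeta_jt}$ and $E\subset[0,1]$ has positive measure, then

$$\sup_{[0,1]}|p|\le e^{\max_j|\operatorname{Re}\zeta_j|}\,(c_*/|E|)^m\sup_E|p|,$$

where $c_*$ is an absolute constant.

Along a segment $\tau_t=(1-t)\tau_0+t\tau_1$ of uniformly bounded activations, each coordinate of $Q_x(\tau_t)$ is a sum of at most $(k+1)^2$ terms $(c_0+c_1t)e^{\zeta t}$ with bounded real $\zeta$. The function $te^{\zeta t}$ is a uniform limit of combinations of two exponentials. So, with $m=2(k+1)^2$,

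$$\sup_{t\in[0,1]}\|Q_x(\tau_t)\|\lesssim|E|^{-m}\sup_{t\in E}\|Q_x(\tau_t)\|.\tag{10}$$

Fix $\eta\in(0,1)$ and an integer $M$, to be chosen in Step 4. By (8), choose $\theta$ so that irregular tuples have measure at most $2^{-M-1}$. Choose $j_0$ so that each $\varphi_{j,i}$ with $j\ge j_0$ has support of diameter less than $\theta$. Constants below may depend on these choices.

Let $\delta$ be small, put $J=\lceil(\omega+1)\log_2(1/\delta)\rceil$, and fix a pair with $\mathcal D(G,G')\ge\delta$. All smallness requirements on $\delta$ will be uniform over pairs and tuples.

**Step 1 - Independence.** Fix a $\theta$-regular tuple. Let $\Lambda_l$ consist of the indices $(j,i)$ with $j_0\le j\le J$ for which $\varphi_{j,i}$ is nonzero somewhere on $\mathcal U(x_l)$. These sets are nonempty and disjoint, and $|\Lambda_l|\lesssim J$.

Condition on all coefficients outside their union. Then $Q_{x_l}(\sigma)$ is a function of a uniform point of the cube $[-1,1]^{\Lambda_l}$, and these $M$ points are independent. Let $A_l$ be the maximum of its norm over the cube.

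**Step 2 - The maximum is large.** Let $\bar\sigma$ be (3) with levels $j_0,\dots,J$ removed. Given $\|\tau\|_{\mathcal H^\gamma}\le1$, put $g=\tau-\bar\sigma$, which is bounded in $\mathcal H^\gamma$.

Let $\Pi_jg=\sum_i2^j\langle g,\varphi_{j,i}\rangle\varphi_{j,i}$. Polynomial reproduction and Taylor's theorem give $\|g-\Pi_jg\|_\infty\lesssim2^{-j\gamma}$. The difference $\Pi_jg-\Pi_{j-1}g$ is a combination of the $\varphi_{j,i}$, and orthogonality bounds its coefficients by a constant times its supremum norm. Telescoping from level $j_0$ gives

$$\Big\|g-\sum_{j=j_0}^J\sum_ig_{j,i}\varphi_{j,i}\Big\|_\infty\lesssim\delta^{\omega+1},\qquad|g_{j,i}|\lesssim2^{-j\gamma}.$$

For $0\le t\le cJ^{-2}$, the coefficients $tg_{j,i}$ lie in the ranges permitted by (3). Hence $\|Q_{x_l}(\bar\sigma+tg)\|\le A_l+O(\delta^{\omega+1})$ for these $t$. By (10),

$$\|Q_{x_l}(\tau)\|\lesssim J^{2m}(A_l+\delta^{\omega+1}).$$

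Take the supremum over $\tau$. Lemma 4 then gives $A_l\gtrsim J^{-2m}\delta^\omega$ for small $\delta$.

**Step 3 - Small values are unlikely.** We follow the ray argument of Brudnyi and Ganzburg (1973). On each segment from a maximizer to the boundary of the cube, (10) shows that $\{\|Q_{x_l}\|\le\varrho A_l\}$ has relative length $O(\varrho^{1/m})$. Integration in polar coordinates bounds its relative volume by $O(|\Lambda_l|\varrho^{1/m})$.

By Step 2, the conditional probability that $\|f_G(x_l)-f_{G'}(x_l)\|\le2\delta^{\omega+\eta}$ is therefore $O(J^3\delta^{\eta/m})$. This is at most $\delta^{\eta/(2m)}$ for small $\delta$. By Step 1, the probability that it happens for every $l$ is at most $\delta^{M\eta/(2m)}$.

If $\|f_G-f_{G'}\|_{L_2(\mu)}\le\delta^{\omega+\eta}$, then the pointwise bound $2\delta^{\omega+\eta}$ holds on a set of $\mu$-measure at least $1/2$. Regular tuples with all entries in this set have measure at least $2^{-M-1}$. Fubini's theorem gives

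$$\mathbb P_\xi\big(\|f_G-f_{G'}\|_{L_2(\mu)}\le\delta^{\omega+\eta}\big)\le2^{M+1}\delta^{M\eta/(2m)}.\tag{11}$$

**Step 4 - Union bound.** For each choice of the two numbers of prompts, a pair has at most $d_*=2k(rd+1)+2rd$ bounded real parameters. The regression functions are Lipschitz in these parameters in supremum norm, uniformly in $\xi$.

The set of pairs with $\mathcal D\ge\delta$ contains a $\delta^{\omega+2}$-net of size $O(\delta^{-d_*(\omega+2)})$. Choose $M$ with $M\eta/(2m)\ge d_*(\omega+2)+1$. The sum of (11) over the net is then $O(\delta)$. By the Borel–Cantelli lemma, almost surely, for all sufficiently small dyadic $\delta$ and all pairs,

$$\mathcal D(G,G')\ge\delta\quad\Longrightarrow\quad\|f_G-f_{G'}\|_{L_2(\mu)}\ge\delta^{\omega+\eta}-O(\delta^{\omega+2})\ge\tfrac12\delta^{\omega+\eta}.$$

Since $\mathcal D$ is bounded, this proves (4) for the chosen $\eta$. Taking $\eta=1/2,1/3,\dots$ proves it for all $\eta>0$ simultaneously.

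#### A.3.3 Least Squares

The following estimate is standard. We include a proof because we need it uniformly in $G_*$.

**Proposition 2.** *For a Lipschitz activation and $n\ge2$,*

$$\sup_{G_*\in\mathcal G_k}\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_{L_2(\mu)}^2\lesssim\log n/n.$$

*Proof.* For $g$ in the regression class, put $Z_i(g)=\|Y_i-g(X_i)\|^2-\|\varepsilon_i\|^2$. Gaussian integration and uniform boundedness give

$$\mathbb E\,e^{-Z_i(g)/(4\nu^2)}=\mathbb E\,e^{-\|g(X_i)-f_{G_*}(X_i)\|^2/(8\nu^2)}\le e^{-c\|g-f_{G_*}\|^2_{L_2(\mu)}}.$$

The class has a $1/n$-net $\mathcal F_n$ in supremum norm with $\log|\mathcal F_n|\lesssim\log n$. Let $\hat g\in\mathcal F_n$ be closest to $f_{\widehat G_n}$. Summing over the net and applying Jensen's inequality gives

$$\mathbb E\Big[cn\|\hat g-f_{G_*}\|_{L_2(\mu)}^2-\frac1{4\nu^2}\sum_iZ_i(\hat g)\Big]\le\log|\mathcal F_n|.$$

Since $\sum_iZ_i(f_{\widehat G_n})\le0$, we have $\sum_iZ_i(\hat g)\lesssim n^{-1}\sum_i(1+\|\varepsilon_i\|)$. The right side has bounded expectation, and the claim follows. ∎

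Combining (4), Proposition 2 and Jensen's inequality completes the proof of Theorem 2. ∎

## B Additional Theoretical Results: Proof of Theorem 3

**Part (a).** In Appendix A.1 take $\alpha=(2k-1,0,\dots,0)$. Let $w_1$ be an interior point of $\Omega_1$, and put $v_1=cw_1$ with $c<1$ small. Homogeneity gives

$$\sigma((w_1+\delta sv_1)^\top x)=(1+c\delta s)\,\sigma(w_1^\top x).$$

The first integrand in (5) is therefore smooth in $s$, and its derivative of order $2k-1$ is $O(\delta^{2k-1})$. The rest of Appendix A.1 applies with $\omega=2k-1$.

**Part (b), lower bound.** Choose $\alpha\in\{0,1,2\}^r$ attaining $\omega_{3/2}$, and use the models of Appendix A.1. Since $z$ depends only on $y$, for fixed $y$ the $a$-th factor in (5) depends only on $t_a$.

That factor is $O(1)$ if $\alpha_a=0$ and $O(\delta)$ if $\alpha_a=1$. If $\alpha_a=2$, it is $O(\delta)$ on an interval of length $O(\delta)$ around the kink, and $O(\delta^2)$ elsewhere on bounded sets. Its $L_2$ norm on a bounded interval is then $O(\delta^{3/2})$.

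By (S.1) and Fubini's theorem, $\|f_{G^+}-f_{G^-}\|_{L_2(\mu)}\lesssim\delta^{\kappa/2}$. Step 3 of Appendix A.1 gives the lower bound.

**Part (b), upper bound.** Since $v^\top CV=0$, equation (1) gives

$$v^\top f_G=\frac{(v^\top f_0)D_0}{D_0+D_G}.$$

Thus $|D_G-D_{G'}|\lesssim\|f_G-f_{G'}\|$ on $[-1,1]^r\times\mathcal Y$.

Apply the slab estimate behind (8) to the uniform law on $\mathcal Y$. It gives $\theta>0$, independent of the pair, such that for at least half of $\mathcal Y$ by volume, all $|z_a|\ge\theta$ and (7) holds at $x=(0,y)$.

Fix such a $y$. Put $\lambda=\lambda_{(0,y)}$, which is supported in $[-1/4,1/4]^r$, and put $E_a(u)=e^{z_a\sigma(u)}$. Then

$$(D_G-D_{G'})(t,y)=\int\prod_aE_a(t_a+u_a)\,d\lambda(u).$$

In the sense of distributions, $E_a''-z_aE_a'=z_a\delta_0$. Every smooth $g$ supported in $[-1/2,1/2]$ therefore satisfies

$$g(u)=\frac1{z_a}\int_{-1}^1E_a(u+t)\,(g''-z_ag')(-t)\,dt.$$

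For a bump $\psi_a$ of width $h_a$, take $g(u)=\psi_a(u)\chi(4u)$. It equals $\psi_a$ on $[-1/4,1/4]$, and $\|g''-z_ag'\|_{L_2}\lesssim h_a^{-3/2}$. Multiply these identities over $a$, integrate against $\lambda$, and apply the Cauchy–Schwarz inequality. This gives

$$\|\lambda\|_{3/2}\lesssim\|(D_G-D_{G'})(\cdot,y)\|_{L_2([-1,1]^r)},$$

where the left side is the norm of Appendix A.2 with $\gamma=3/2$. Corollary 1 and integration over $y$ yield $\|f_G-f_{G'}\|_{L_2(\mu)}\gtrsim\mathcal D(G,G')^{\kappa/2}$. Proposition 2 and Jensen's inequality finish the proof. ∎

## C Related Work

**Theory of Prompt Experts.** Le et al. (2024, 2025, 2026a) analyze prompt estimation through Voronoi losses, which originate with Manole and Ho (2022). Their upper bounds concern a fixed ground truth. We take the regression model from Le et al. (2026a), but use neither their theorems nor their identifiability assumptions on the activation. Yan et al. (2025) prove uniform upper and lower bounds for a softmax-contaminated MoE with a single prompt, where cancellations among several prompts do not arise.

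**Minimax Theory of Finite Mixtures.** The closest statistical results are those of Heinrich and Kahn (2018) and Wu and Yang (2020), which give the rate $n^{-1/(4k-2)}$ for smooth kernels. Le et al. (2026b) refine uniform guarantees with a loss based on partial optimal transport. Moment-matching lower bounds and the analysis of clusters across scales come from this literature. Our formula recovers the exponent $4k-2$ when $\gamma\ge2k-1$. The new part is the exact trade-off between limited smoothness and the number of factors, with matching upper bounds.

**Sparse Measures and Hyperbolic Crosses.** Sauer (2018) shows that the monomials with $\prod_a(\alpha_a+1)\le s$ interpolate on every set of $s$ points, and leaves numerical stability aside. The same counting appears in polynomial identity testing (Forbes et al., 2018). Chen and Moitra (2019) use moments of logarithmic degree to learn mixtures of subcubes. Proposition 1 supplies a quantitative statement for mixed smoothness, with no restriction on how the atoms cluster.

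**Generic and Nonsmooth Maps.** Obtaining a Hölder inverse by a random perturbation, a covering and the Borel–Cantelli lemma is an established method (Hunt and Kaloshin, 1999). Here only one scalar function can be perturbed, and the product structure (2) survives every such perturbation. The exponent $3/2$ for a single ReLU kink corresponds to the cubic loss of an over-parameterized neuron studied by Xu and Du (2023). Theorem 3 determines how such kinks combine inside a softmax gate.
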